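# Optimal Softmax Embeddings in the Gaussian Random Walk Model Are Exactly Linear When the Discarded Correlations Are Weak

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li, Liang, Ma and Risteski explained the linear structure of word embeddings by a generative model with latent word vectors of dimension $d$. Their analysis does not say which embeddings are best in a dimension $k<d$, where a nonlinear code might carry more information than a linear one.

We study this question for the Gaussian, infinite-vocabulary form of their model and the population softmax (skip-gram) loss with biases. The word and context encoders may be any two square-integrable functions. If the $k$-th canonical correlation of neighbouring words is positive and the $(k+1)$-st is at most $1/40$, then every global optimum is affine in the latent vectors. The optimal loss is exactly the information in the $d-k$ discarded directions. The constant does not depend on $k$ or $d$, and no spectral gap is needed. For isotropic data we also show that nearly optimal models are close to linear ones.

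Some restriction on the correlations is necessary: for isotropic correlation close to $1$, nonlinear encoders beat affine ones for all $2\le k<d$.

The main proof steers two Brownian motions so that they lose their correlation in the directions that the encoders cannot see.

## 1 Introduction

Word embeddings trained to predict neighbouring words represent many semantic relations as vector differences (Mikolov et al., 2013). Nothing in the objective asks for this. Each word has its own free parameters, so the embedding can be an arbitrary function of the word's meaning.

Arora et al. (2015; 2016) proposed that the structure comes from the data. In their model a context vector performs a random walk in $\mathbb R^d$ and emits words by a loglinear rule. The pointwise mutual information (PMI) of two words is then approximately proportional to the inner product of their latent vectors. This explains why linear embeddings of dimension $d$ fit the data. They also noted that the argument of Levy and Goldberg (2014), by which skip-gram factorizes the PMI matrix, is incomplete.

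For embeddings of dimension $k<d$ the gap remains. No exact fit exists, so training must compress. It could keep $k$ latent directions, or it could encode many more of them nonlinearly. In the second case linear relations among the latent vectors need not survive.

We work with the Gaussian, infinite-vocabulary form of the model and the population softmax loss with biases. There, the optimum keeps $k$ directions exactly, provided each discarded direction has correlation at most $1/40$ (Theorem 1). With the scaling of Arora et al. these correlations are $O(1/d)$, so for large $d$ the theorem covers every $k<d$. The result is an Eckart–Young theorem for relative entropy in which the competitors are nonlinear. Its conclusion can fail without the hypothesis: for fixed $d$ and correlation tending to $1$, two dimensions capture almost all the information in all $d$ directions (Theorem 5).

## 2 Low-dimensional embeddings: a remaining mystery and its explanation

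Write $x$ for a word and $y$ for a neighbouring word. Skip-gram with a full softmax and an output bias maximizes the likelihood of

$$q(y\mid x)\ \propto\ \exp\big(\langle f(x),g(y)\rangle+b(y)\big),\qquad f(x),\,g(y)\in\mathbb R^k. \tag{2.1}$$

Earlier analyses of such objectives mostly take one of three routes.

**Enough dimensions:** If the model can fit the data exactly, its logits equal the PMI up to bias terms (Levy and Goldberg, 2014). Under suitable generative assumptions the encoder then recovers the latent variables linearly (Zimmermann et al., 2021). These arguments do not apply when $k<d$.

**A quadratic loss:** Quadratic surrogates are solved by a spectral decomposition (HaoChen et al., 2021; Karkada et al., 2025), and analogies can be derived from the eigenvectors (Korchinski et al., 2025). The softmax loss is locally quadratic (Huang et al., 2019; Ray et al., 2026), and spectral truncation gives upper bounds on it (Li et al., 2026). A local expansion, however, does not exclude distant competitors with very large logits.

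**Linear encoders:** For Gaussian data, Baptista et al. (2025) solve low-rank contrastive problems with linear encoders. There linearity is an assumption.

The difficulty is that rank limits a softmax only weakly. Low rank prevents an exact fit (Yang et al., 2018), but a softmax of very small dimension can single out any one of arbitrarily many outcomes (see Zucchet et al., 2026). We know of no published result that identifies the optimum of (2.1) over two unrestricted encoders when $k<d$.

### 2.1 Our explanation

The likelihood of (2.1) depends on the data only through the two marginals and the number $\mathbb E\langle f(x),g(y)\rangle$. Suppose a second joint law $r$ shares these statistics with the data. Then the model gains no more on the data than the mutual information of $r$.

Given any $f$ and $g$, we construct such an $r$ with no more information than $k$ latent coordinates have. We generate $x$ and $y$ by Brownian motions. At each instant the conditional means of $f(x)$ and $g(y)$ are each sensitive to only $k$ directions. We can therefore cancel the correlation elsewhere without changing the relevant statistics.

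The sensitive directions may move, and their movement costs information. But the two motions are nearly independent, so the two sets of directions cannot both move and stay aligned. The resulting misalignment saves more than the movement costs.

The use of Brownian martingales comes from stochastic localization (Eldan, 2013; 2015), and Klartag (2018) steers such a process by projections in order to preserve constraints. Our comparison of a martingale with one that has deterministic coefficients follows Eldan, Mikulincer and Zhai (2020).

## 3 Generative model

In the model of Arora et al., a context $c\in\mathbb R^d$ emits a word with latent vector $v$ with probability proportional to $\exp\langle v,c\rangle$. We take the vocabulary to be infinite, with latent vectors distributed as $N(0,K)$ for a positive definite $K$. Completing the square shows that the emitted vector has law $N(Kc,K)$. The partition function is thus treated exactly.

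Let the contexts form a centered stationary Gaussian process with covariance $\Sigma$. The vectors $v,v'$ of two words at a fixed offset are then jointly Gaussian. Canonical correlation analysis gives invertible linear changes of coordinates $v\mapsto x$ and $v'\mapsto y$ such that

$$x,y\sim N(0,I_d),\qquad \mathbb E[xy^\top]=\operatorname{diag}(\rho_1,\dots,\rho_d),\qquad 1>\rho_1\ge\dots\ge\rho_d\ge0. \tag{3.1}$$

We call this law $p$. When all $\rho_i$ equal $\rho$, we call it *isotropic* and write $p_\rho$.

**Model details:** The scaling of Arora et al. corresponds to $K=\kappa^2I_d$ and $\Sigma=I_d/d$, with $\kappa$ constant. If the two contexts have correlation $\lambda\in(0,1]$ in each coordinate, then

$$\rho=\frac{\lambda\kappa^2}{d+\kappa^2},$$

which is at most $1/40$ once $d\ge39\kappa^2$.

Our model differs from theirs in having an infinite vocabulary, one common scale $\kappa$ for all words, and Gaussian contexts. Proposition 4 returns to their contexts, which are uniform on a cube.

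## 4 Optimal embeddings

**Notation.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $\gamma^2=\gamma\otimes\gamma$. Put

$$\iota(\rho)=-\tfrac12\log(1-\rho^2),\qquad \beta(\rho)=\frac{\rho}{1-\rho^2}.$$

The first quantity is the mutual information of one pair of coordinates with correlation $\rho$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\operatorname{Var}A=\mathbb E\|A-\mathbb EA\|^2$. For a subspace $E$, we write $\Pi_E$ for the orthogonal projection and $x_E=\Pi_Ex$. Throughout, $1\le k<d$, and identities between functions hold almost everywhere.

A *$k$-dimensional model* is a probability density

$$q=e^{s}\gamma^2,\qquad s(x,y)=\langle f(x),g(y)\rangle+a(x)+b(y). \tag{4.1}$$

Here the encoders $f,g:\mathbb R^d\to\mathbb R^k$ are square-integrable and the biases $a,b$ are integrable, under the marginals of $p$. No smoothness is assumed. The *loss* of the model is $\mathcal L(q)=\mathrm{KL}(p\|q)$.

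**Theorem 1** *Let $p$ be as in (3.1), with $\rho_k>0$ and $\rho_{k+1}\le1/40$. Then, over all $k$-dimensional models,*

$$\min_q\mathcal L(q)=\sum_{i>k}\iota(\rho_i).$$

*In every minimizer, $f$ and $g$ are affine maps of rank $k$. If also $\rho_k>\rho_{k+1}$, then every minimizer satisfies*

$$\langle f(x)-\mathbb Ef,\ g(y)-\mathbb Eg\rangle=\sum_{i\le k}\beta(\rho_i)\,x_iy_i. \tag{4.2}$$

The retained correlations may be close to $1$, and the total discarded information may be arbitrarily large. So the theorem is not confined to nearly independent data.

In the isotropic case we prove a stable form that also allows some non-Gaussian data. Recall that the *maximal correlation* of two random variables is the supremum of the correlation between a function of one and a function of the other.

For $0<\rho\le1/40$ and $0\le\eta<\infty$, call $p$ *$(\rho,\eta)$-regular* if it is the law of $(X_0,Y_0)$ plus independent $N(0,\tfrac{37}{40}I_{2d})$ noise, where:

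1. $X_0$ and $Y_0$ are centered, each has covariance $\frac3{40}I_d$, and $\mathbb E[X_0Y_0^\top]=\rho I_d$;
2. their maximal correlation is at most $1/3$;
3. the relative entropy of their joint law, with respect to the centered Gaussian law of the same covariance, is at most $\eta$.

The maximal correlation of a Gaussian pair is its top canonical correlation (Gebelein, 1941). Hence $p_\rho$ is $(\rho,0)$-regular for $0<\rho\le1/40$.

For a $k$-dimensional subspace $E$, let $q_E$ be the Gaussian law with standard marginals and cross-covariance $\rho\Pi_E$. It is a $k$-dimensional model with linear encoders, since

$$\log\frac{q_E}{\gamma^2}=\beta(\rho)\Big(\langle x_E,y_E\rangle-\frac\rho2|x_E|^2-\frac\rho2|y_E|^2\Big)+k\iota(\rho). \tag{4.3}$$

For regular $p$, the mean of (4.3) is $k\iota(\rho)$, so all the $q_E$ have the same loss $\mathcal L_{\rm lin}$. We compare models by the Rényi divergence $D_{1/2}(q,q')=-2\log\int\sqrt{qq'}$.

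**Theorem 2** *Let $p$ be $(\rho,\eta)$-regular, let $q$ be a $k$-dimensional model, and put $\varepsilon=\mathcal L(q)-\mathcal L_{\rm lin}$. Then $\varepsilon\ge-\eta$, and some $k$-dimensional subspace $E$ satisfies*

$$D_{1/2}(q,q_E)\le63\,\varepsilon+64\,\eta.$$

Both theorems rest on the coupling described in Section 2.1.

**Theorem 3** *Let $p$ be $(\rho,\eta)$-regular, and let $f,g:\mathbb R^d\to\mathbb R^k$ be square-integrable. There exist a law $r$ with the same marginals as $p$, a $k$-dimensional subspace $E$, and a number $S\ge0$ such that*

$$\mathbb E_r[f(x)g(y)^\top]=\mathbb E_p[f(x)g(y)^\top], \tag{4.4}$$

$$\mathrm{KL}(r\|\gamma^2)\le k\iota(\rho)+\eta-S, \tag{4.5}$$

$$\beta(\rho)\big(k\rho-\mathbb E_r\langle x_E,y_E\rangle\big)\le64\,S. \tag{4.6}$$

We outline the construction for $\eta=0$. Full proofs are in Appendix A.

Start two Brownian motions at $X_0$ and $Y_0$. Let $A_t$ and $B_t$ be the projections onto the $k$ directions to which the conditional means of $f$ and $g$ are sensitive at time $t$. Give the increments the cross-covariance $-\rho(I-A_tB_t)\,dt$. The identity $A_t(I-A_tB_t)B_t=0$ yields (4.4).

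In units of $\iota(\rho)$, the information of the resulting pair is at most

$$k-\frac12\int_0^1\mathbb E\|A_t-B_t\|^2dt+\frac{17}{63}\int_0^1\operatorname{Var}(A_tB_t)\,dt.$$

The two motions have maximal correlation at most $1/3$, and this makes the negative term dominate the last one.

## 5 Optimization objectives

The first three consequences below are under the hypotheses of Theorem 1.

**Skip-gram.** Multiplying (2.1) by $\gamma(x)$ gives a model of the form (4.1), with $a$ the negative log partition function. This $a$ is integrable whenever the loss is finite. The model's loss is the population cross-entropy of skip-gram, up to a constant, and a model of this form attains the minimum in Theorem 1.

Hence every optimal skip-gram embedding is an affine function of the latent vector. In particular, the latent relation $v_{king}-v_{man}=v_{queen}-v_{woman}$ is preserved exactly in every dimension $k$.

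**PMI factorization.** Up to bias terms, the PMI of $p$ is $\sum_{i\le d}\beta(\rho_i)x_iy_i$. When $\rho_k>\rho_{k+1}$, equation (4.2) says that the centered optimal logits are the rank-$k$ truncated singular value decomposition of this kernel in $L^2(\gamma^2)$. This is the low-dimensional form of the Levy–Goldberg claim.

Truncating the normalized co-occurrence kernel $p/\gamma^2$ can give a different answer. That kernel has the singular function $x_1^2-1$, with singular value $\rho_1^2$, which outranks $x_k$ whenever $\rho_1^2>\rho_k$.

**Context vectors.** Arora et al. train a single set of vectors, while skip-gram trains two. For isotropic $p$ the second set brings no gain in likelihood. At an optimum, center $f$ and $g$, and use the symmetry $(f,g)\mapsto(Mf,M^{-\top}g)$ to equalize their covariances. Theorem 2 then gives $f(x)=g(x)=\sqrt{\beta(\rho)}\,x_E$, in an orthonormal basis of some $E$.

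Theorem 2 also applies to contexts on the cube.

**Proposition 4** *Let $K=\kappa^2I_d$, and let $c,c'$ be the contexts of the two words. Suppose the pairs $(c_i,c_i')$ are i.i.d., have uniform marginals on $[-d^{-1/2},d^{-1/2}]$, have correlation $\lambda>0$, and are symmetric under a joint change of sign. For $d\ge d_0(\kappa)$, the standardized pair of word vectors is $(\rho,\eta)$-regular with*

$$\rho=\frac{\lambda\kappa^2}{3d+\kappa^2},\qquad\eta=O_\kappa(d^{-3}).$$

For fixed $\lambda$ and $\kappa$, a linear model here improves on $\gamma^2$ by an amount of order $k/d^2$. No nonlinear model improves on that by more than $O(d^{-3})$.

## 6 Strong correlations

### 6.1 Failure of linearity

**Theorem 5** *For fixed $d\ge3$ and $p=p_\rho$ with $\rho\to1$, there are $2$-dimensional models with loss $O_d\big(\log\log\frac1{1-\rho}\big)$.*

*Consequently there is an absolute constant $\rho_*<1$ with the following property. For all $2\le k<d$ and $\rho\in(\rho_*,1)$, some $k$-dimensional model for $p_\rho$ has smaller loss than every such model with affine encoders.*

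At a fixed correlation, the advantage of nonlinear encoders is still bounded independently of $d$.

**Theorem 6** *Let $p$ be as in (3.1), with $\rho:=\rho_{k+1}>0$. Every $k$-dimensional model satisfies*

$$\mathcal L(q)\ge\sum_{i>k}\iota(\rho_i)-k\big(e^{2\rho^2/(1-\rho)^2}-1\big).$$

### 6.2 What remains open

We do not know at which correlation between $1/40$ and $\rho_*$ linearity first fails. Our results concern optima of the population loss at one offset. They do not cover negative sampling, windows that mix different correlations, random word scales, finite corpora, or the behaviour of gradient descent.

# Supplementary Material: Proofs

## A Proofs of Theorems 1, 2 and 3

We first derive Theorems 2 and 1 from Theorem 3. The coupling itself is built in Section A.1.

**Proof of Theorem 2.** Apply Theorem 3 to the encoders of $q$, and write $J=\mathrm{KL}(r\|\gamma^2)$. By (4.4) and the equality of marginals,

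$$\mathbb E_ps=\mathbb E_rs=J-\mathrm{KL}(r\|q).$$

Since $\varepsilon=k\iota(\rho)-\mathbb E_ps$, the bound (4.5) gives

$$\varepsilon+\eta\ \ge\ S+\mathrm{KL}(r\|q)\ \ge\ 0. \tag{A.1}$$

By (4.3) and (4.6), $\mathbb E_r\log(q_E/\gamma^2)\ge k\iota(\rho)-64S$. Hence $\mathrm{KL}(r\|q_E)\le\eta+63S$. Jensen's inequality and (A.1) now give

$$D_{1/2}(q,q_E)\le-2\log\mathbb E_r\frac{\sqrt{qq_E}}{r}\le\mathrm{KL}(r\|q)+\mathrm{KL}(r\|q_E)\le\eta+63(\varepsilon+\eta).\qquad\blacksquare$$

**Proof of Theorem 1.** First let $p=p_\rho$ with $0<\rho\le1/40$. Theorem 2 says that $\mathbb E_ps\le k\iota(\rho)$, and that equality forces $q=q_E$ for some $E$. In that case, centering (4.3) in both variables gives

$$\langle f(x)-\mathbb Ef,\ g(y)-\mathbb Eg\rangle=\beta(\rho)\langle x_E,y_E\rangle.$$

Identify $E$ with $\mathbb R^k$, multiply by $y_E$, and integrate over $y$. We obtain

$$\mathbb E[y_Eg(y)^\top]\,(f(x)-\mathbb Ef)=\beta(\rho)\,x_E.$$

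The $k\times k$ matrix on the left must be invertible, so $f$ is affine of rank $k$.

For general $p$, apply Lemma 7 below with $\rho=\min(\rho_k,1/40)$ and $\Gamma=k\iota(\rho)$. It gives $\mathcal L(q)\ge\sum_{i>k}\iota(\rho_i)$. It also shows that $f$ is affine of rank $k$ in the case of equality. By symmetry the same holds for $g$.

The bound is attained by the Gaussian law $q^*$ obtained from $p$ by setting $\rho_i=0$ for $i>k$. If $\rho_k>\rho_{k+1}$, Lemma 8 shows that $q^*$ is the only minimizer. Centering $\log(q^*/\gamma^2)$ gives (4.2). $\blacksquare$

**Lemma 7** *Let $p$ be as in (3.1), and let $\rho>0$ lie in $[\rho_{k+1},\rho_k]$. Suppose that all $k$-dimensional models satisfy $\mathbb E_{p_\rho}s\le\Gamma$. Then they all satisfy*

$$\mathrm{KL}(p\|q)\ge\sum_{i>k}\iota(\rho_i)+k\iota(\rho)-\Gamma. \tag{A.2}$$

*If equality holds, then $f$, after an invertible affine change of its argument, is the first encoder of a model with $\mathbb E_{p_\rho}s=\Gamma$.*

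**Proof** Suppose first that $\rho_1=\dots=\rho_k=\rho$. We can sample $p$ by drawing $(x,y')\sim p_\rho$ and setting

$$y_i=(\rho_i/\rho)\,y_i'+\sqrt{1-\rho_i^2/\rho^2}\ \xi_i,$$

with independent standard Gaussians $\xi_i$.

The function $\tilde s=\mathbb E[s\mid x,y']$ has the form (4.1) with the same $f$. By Jensen's inequality, $\tilde Z=\mathbb E_{\gamma^2}e^{\tilde s}\le1$. Since $\tilde s-\log\tilde Z$ defines a model,

$$\mathbb E_ps=\mathbb E_{p_\rho}\tilde s\le\mathbb E_{p_\rho}[\tilde s-\log\tilde Z]\le\Gamma.$$

Both claims follow, because $\mathrm{KL}(p\|q)=\sum_i\iota(\rho_i)-\mathbb E_ps$.

In general, choose $t_i\ge0$ for $i\le k$ so that $\rho_i/(1+t_i(1-\rho_i^2))=\rho$. Observe

$$O=\big(\sqrt{t_i}\,x_i+\xi_i,\ \sqrt{t_i}\,y_i+\xi_i'\big)_{i\le k},$$

again with independent standard Gaussian noise.

Under $p$, conditioning on $O$ adds $t_iI_2$ to the precision matrix of $(x_i,y_i)$. This changes their correlation to $\rho$. After standardizing $x$ and $y$, the law $p(\cdot\mid O)$ is therefore of the kind just treated.

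The likelihood of $O$ is a function of $x$ times a function of $y$. So $q(\cdot\mid O)$ is a model with the same encoders, and its biases differ from the old ones by quadratic polynomials. Integrability is preserved because the likelihood is bounded.

The chain rule gives

$$\mathrm{KL}(p\|q)\ge\mathbb E_p\,\mathrm{KL}\big(p(\cdot\mid O)\,\|\,q(\cdot\mid O)\big),$$

which proves (A.2). Equality in (A.2) forces equality for almost every value of $O$, and any such value gives the second claim. $\blacksquare$

**Lemma 8** *Let $p$ be as in (3.1). A $k$-dimensional model with affine encoders has loss at least $\sum_{i>k}\iota(\rho_i)$. If $\rho_k>\rho_{k+1}$, equality holds only for $q^*$.*

**Proof** Choose $k$-dimensional subspaces $E,E'$ such that $f$ depends only on $x_E$ and $g$ only on $y_{E'}$. Put $R=\operatorname{diag}(\rho_i)$. Let $r$ be the Gaussian law with standard marginals and cross-covariance $\Pi_ER\,\Pi_{E'}$. This matrix has rank at most $k$, and its singular values satisfy $\sigma_i\le\rho_i$. Therefore

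$$\mathbb E_ps=\mathbb E_rs=\sum_{i\le k}\iota(\sigma_i)-\mathrm{KL}(r\|q)\le\sum_{i\le k}\iota(\rho_i).$$

Equality requires $q=r$ and

$$\sum_{i\le k}\rho_i^2\le\|\Pi_ER\|^2=\sum_i\rho_i^2(\Pi_E)_{ii}.$$

If $\rho_k>\rho_{k+1}$, this forces $E$ to be the span of the first $k$ coordinate vectors. The same holds for $E'$, so $r=q^*$. $\blacksquare$

### A.1 Constructing the coupling

We use Krylov's existence theorem (Krylov, 1980, Section 2.6). A driftless stochastic differential equation whose diffusion matrix is Borel, bounded and uniformly positive definite has a weak solution, for any initial law.

**Proof of Theorem 3.** Put $\sigma_X^2=1/20$ and $\sigma_Y^2=37/40$, so that $\sigma_X^2+7/8=\sigma_Y^2$.

*Step 1: the process.* With $\xi\sim N(0,I_d)$, define

$$F_t(u)=\mathbb Ef\Big(u+\sqrt{\sigma_X^2(1-t)+7/8}\ \xi\Big),\qquad G_t(w)=\mathbb Eg\big(w+\sigma_Y\sqrt{1-t}\ \xi\big).$$

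These functions are smooth for $0\le t<1$, with $k\times d$ Jacobians $\nabla F_t$ and $\nabla G_t$.

Let $A(t,u)$ be an orthogonal projection of rank exactly $k$ whose range contains the rows of $\nabla F_t(u)$. For a Borel choice, apply Gram–Schmidt to those rows followed by the standard basis, and keep the first $k$ nonzero vectors. Define $B(t,w)$ from $\nabla G_t(w)$ in the same way. Put

$$H=-\frac{\rho}{\sigma_X\sigma_Y}(I-AB).$$

Since $I-AB=(I-B)+(I-A)B$, every vector $z$ satisfies

$$|(I-AB)z|\le|(I-B)z|+|Bz|\le\sqrt2\,|z|.$$

Hence

$$\|H\|_{\rm op}^2\le\frac{2\rho^2}{\sigma_X^2\sigma_Y^2}\le\frac1{37}. \tag{A.3}$$

By Krylov's theorem there is a continuous martingale $(X_t,Y_t)_{0\le t\le1}$, started from $(X_0,Y_0)$, with quadratic covariations

$$d[X]_t=\sigma_X^2I\,dt,\qquad d[Y]_t=\sigma_Y^2I\,dt,\qquad d[X,Y]_t=\sigma_X\sigma_YH_t\,dt=-\rho(I-A_tB_t)\,dt.$$

Here $A_t=A(t,X_t)$ and $B_t=B(t,Y_t)$. By Lévy's characterization, $X$ and $Y$ are each scaled Brownian motions in the joint filtration.

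Let $r$ be the law of $(x,y)=(X_1+Z,\,Y_1)$, where $Z\sim N(0,\tfrac78I)$ is independent of everything else. It has the same marginals as $p$.

*Step 2: the moments.* The processes $F_t(X_t)$ and $G_t(Y_t)$ are square-integrable martingales. Their covariation has derivative

$$-\rho\,\nabla F_t\,(I-A_tB_t)\,\nabla G_t^\top=0,$$

because $\nabla F_tA_t=\nabla F_t$ and $B_t\nabla G_t^\top=\nabla G_t^\top$. Therefore

$$\mathbb E_r[fg^\top]=\mathbb E[F_1(X_1)G_1(Y_1)^\top]=\mathbb E[F_0(X_0)G_0(Y_0)^\top]=\mathbb E_p[fg^\top].$$

This is (4.4).

Put $M_t=A_tB_t$ and $\bar M=\int_0^1\mathbb EM_t\,dt$. Then $\|\bar M\|_{\rm op}\le1$ and $\mathbb E_r[xy^\top]=\rho\bar M$. Define

$$\Delta=\frac12\int_0^1\mathbb E\|A_t-B_t\|^2dt,\qquad V=\int_0^1\operatorname{Var}M_t\,dt,\qquad T=\int_0^1\|\mathbb EM_t-\bar M\|^2dt.$$

Projections of rank $k$ satisfy $\|AB\|^2=\operatorname{tr}AB=k-\frac12\|A-B\|^2$. Consequently

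$$\|\bar M\|^2=k-\Delta-T-V. \tag{A.4}$$

By Lemma 9 below, $X_t$ and $Y_t$ have maximal correlation at most $1/3$. Lemma 10 then gives

$$V\le3\Delta. \tag{A.5}$$

*Step 3: comparison with a Gaussian law.* Let $r^G$ be the Gaussian law with the same mean and covariance as $r$. We claim that

$$\mathrm{KL}(r\|r^G)\le\eta+\frac{40}{63}\rho^2V. \tag{A.6}$$

Define

$$U_t=\frac{Y_t-Y_0}{\sigma_Y},\qquad C_t=(I-H_tH_t^\top)^{1/2},\qquad W_t=\int_0^tC_u^{-1}\Big(\frac{dX_u}{\sigma_X}-H_u\,dU_u\Big).$$

Computing covariations shows that $(U,W)$ is a standard Brownian motion in $\mathbb R^{2d}$, independent of $(X_0,Y_0)$. By construction, $dX=\sigma_X(H\,dU+C\,dW)$.

Now replace the coefficients by deterministic ones:

$$\bar H_t=\mathbb EH_t,\qquad\bar C_t=(I-\bar H_t\bar H_t^\top)^{1/2},\qquad\bar X_1=X_0+\sigma_X\int_0^1(\bar H\,dU+\bar C\,dW).$$

For symmetric matrices $P,Q\succeq\mu I$ with $\mu>0$, we have $\|\sqrt P-\sqrt Q\|\le\|P-Q\|/(2\sqrt\mu)$. Indeed, if $e$ and $e'$ are eigenvectors of $P$ and $Q$ with eigenvalues $\mu_1$ and $\mu_2$, then

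$$e^\top(\sqrt P-\sqrt Q)e'=\frac{e^\top(P-Q)e'}{\sqrt{\mu_1}+\sqrt{\mu_2}}.$$

By (A.3) we may take $\mu=36/37$, and $\|HH^\top-\bar H\bar H^\top\|\le\frac2{\sqrt{37}}\|H-\bar H\|$. Thus $\|C-\bar C\|\le\frac16\|H-\bar H\|$. Itô's isometry gives

$$\mathbb E|X_1-\bar X_1|^2\le\frac{37}{36}\,\sigma_X^2\int_0^1\operatorname{Var}H_t\,dt=\frac{10}9\rho^2V.$$

We compare two laws for $(\omega,x)$, where $\omega=(X_0,Y_0,U,W)$.

- The first is the law constructed above. Given $\omega$, the law of $x$ is a mixture of the laws $N(X_1,\frac78I)$.
- In the second, $(X_0,Y_0)$ is replaced by the Gaussian vector with the same covariance. Given $\omega$, the law of $x$ is $N(\bar X_1,\frac78I)$.

In both cases put $y=Y_0+\sigma_YU_1$. Under the second law, $(x,y)$ is Gaussian with standard marginals and cross-covariance $\rho\bar M$, so it has law $r^G$. Data processing, the chain rule and convexity of relative entropy give

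$$\mathrm{KL}(r\|r^G)\le\eta+\frac{\mathbb E|X_1-\bar X_1|^2}{2\cdot7/8}.$$

This proves (A.6).

*Step 4: the information bound.* The function $\log(r^G/\gamma^2)$ is a quadratic polynomial, so it has the same mean under $r$ and $r^G$. Hence

$$\mathrm{KL}(r\|\gamma^2)=\mathrm{KL}(r\|r^G)+\sum_i\iota(\rho m_i),$$

where the $m_i\in[0,1]$ are the singular values of $\bar M$.

The power series of $\iota$ shows that $\iota(\rho m_i)\le m_i^2\,\iota(\rho)$ and $\rho^2\le2\iota(\rho)$. Using (A.6) and then (A.4),

$$\mathrm{KL}(r\|\gamma^2)\le\eta+\iota(\rho)\Big(\|\bar M\|^2+\frac{80}{63}V\Big)=\eta+\iota(\rho)\Big(k-\Delta-T+\frac{17}{63}V\Big).$$

By (A.5), this proves (4.5) with

$$S=\iota(\rho)\Big(T+\frac4{21}\Delta\Big).$$

*Step 5: the subspace.* We have $\|A_t-M_t\|^2=k-\operatorname{tr}A_tB_t=\frac12\|A_t-B_t\|^2$. It follows that

$$\int_0^1\mathbb E\|A_t-\bar M\|^2dt\le2(\Delta+T+V).$$

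So some projection $\Pi_E$ of rank $k$ satisfies $\|\Pi_E-\bar M\|^2\le2(\Delta+T+V)$. By (A.4) and (A.5),

$$k-\langle\Pi_E,\bar M\rangle=\frac12\big(\|\Pi_E-\bar M\|^2+k-\|\bar M\|^2\big)\le\frac32(4\Delta+T)\le\frac{63}2\cdot\frac S{\iota(\rho)}.$$

Finally, $\mathbb E_r\langle x_E,y_E\rangle=\rho\langle\Pi_E,\bar M\rangle$ and $\rho\beta(\rho)\le2\iota(\rho)/(1-\rho^2)$. The left side of (4.6) is therefore at most $63S/(1-\rho^2)\le64S$. $\blacksquare$

**Lemma 9** *For each $t\in[0,1]$, the vectors $X_t$ and $Y_t$ of Step 1 have maximal correlation at most $1/3$.*

**Proof** Let $\varphi$ and $\psi$ be square-integrable real functions. For $u\le t$, write $\varphi_u(X_u)$ and $\psi_u(Y_u)$ for the conditional means of $\varphi(X_t)$ and $\psi(Y_t)$ at time $u$. Itô's formula gives

$$\operatorname{Cov}\big(\varphi(X_t),\psi(Y_t)\big)=\operatorname{Cov}\big(\varphi_0(X_0),\psi_0(Y_0)\big)+\sigma_X\sigma_Y\int_0^t\mathbb E\langle\nabla\varphi_u,H_u\nabla\psi_u\rangle\,du$$

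and

$$\operatorname{Var}\varphi(X_t)=\operatorname{Var}\varphi_0(X_0)+\sigma_X^2\int_0^t\mathbb E|\nabla\varphi_u|^2du,$$

with a similar identity for $\psi$.

The initial pair has maximal correlation at most $1/3$, and $\|H_u\|_{\rm op}\le1/3$ by (A.3). The claim follows from the Cauchy–Schwarz inequality. $\blacksquare$

**Lemma 10** *Let $A$ and $B$ be random orthogonal projections of rank $k$ with maximal correlation at most $1/3$. Then $\operatorname{Var}(AB)\le\frac32\,\mathbb E\|A-B\|^2$.*

**Proof** Put $v=\operatorname{Var}A+\operatorname{Var}B$ and $m=\mathbb E\|A-B\|^2$. Applying the hypothesis to each matrix entry gives

$$\mathbb E\langle A-\mathbb EA,\ B-\mathbb EB\rangle\le v/6.$$

Hence $m\ge\operatorname{Var}(A-B)\ge2v/3$, and $\operatorname{Var}\frac{A+B}2\le v/3\le m/2$.

Expanding the square and using $A^2=A$ and $B^2=B$, we find

$$\Big\|AB-\frac{A+B}2\Big\|^2=\frac{k-\operatorname{tr}AB}2=\frac14\|A-B\|^2.$$

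The triangle inequality in $L^2$ now gives

$$\operatorname{Var}(AB)\le\Big(\frac1{\sqrt2}+\frac12\Big)^2m\le\frac32m.\qquad\blacksquare$$

## B Contexts on the cube

**Proof of Proposition 4.** Constants in this proof may depend on $\kappa$. Put $\zeta^2=1+\kappa^2/(3d)$ and $\tau=\zeta^{-2}-37/40$. For large $d$ we have $\tau\ge1/20$ and $\rho\le1/40$.

The standardized coordinate pairs $(x_i,y_i)$ are i.i.d. copies of $U+N(0,\zeta^{-2}I_2)$, where $U=\kappa(c_i,c_i')/\zeta$. Take the coordinate pairs of $(X_0,Y_0)$ to be i.i.d. with the law $P$ of $U+N(0,\tau I_2)$. Condition 1 is then immediate.

*Condition 2.* For independent pairs, the maximal correlation is the largest of the individual values (Witsenhausen, 1975). For one pair, data processing bounds it by the maximal correlation of $U_1$ and $U_1+N(0,\tau)$. The square of the latter is at most their $\chi^2$-information.

Let $\phi$ be the density of $N(0,\tau)$. By Jensen's inequality, $\mathbb E\phi(z-U_1)\ge\phi(z)/2$ for large $d$. So the $\chi^2$-information is at most

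$$2\int\frac{\mathbb E\big(\phi(z-U_1)-\phi(z)\big)^2}{\phi(z)}\,dz=2\big(\mathbb Ee^{U_1^2/\tau}-1\big)=O(1/d).$$

*Condition 3.* Let $U'$ be a centered Gaussian vector with the covariance of $U$, and let $Q$ be the law of $U'+N(0,\tau I_2)$. For large $d$, the density of $Q$ is at least $\frac12\,\phi\otimes\phi$. Expanding in Hermite polynomials gives

$$\mathrm{KL}(P\|Q)\le2\int\frac{(P-Q)^2}{\phi\otimes\phi}=2\sum_{j\ge0}\frac{\|\mathbb EU^{\otimes j}-\mathbb EU'^{\otimes j}\|^2}{j!\,\tau^j}.$$

The terms with $j\le3$ vanish, by sign symmetry and the choice of $U'$. The $j$-th numerator is at most $(Cj/d)^j$ for a constant $C$. The sum is therefore $O(d^{-4})$, and adding over the $d$ coordinates gives $\eta=O(d^{-3})$. $\blacksquare$

## C Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Put $\epsilon=1-\rho^2$ and $L=\log(1/\epsilon)=2\iota(\rho)$. Given $x$, the vector $y$ has law $N(\rho x,\epsilon I)$. All estimates below are for small $\epsilon$.

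Take a cubic grid of side $\delta=\sqrt\epsilon\,L^2$, and let $Q_1,\dots,Q_N$ be the cells that meet $[-L,L]^d$. Then $1/\delta\le N\le\epsilon^{-d}$. Let $u_1,\dots,u_N$ be equally spaced unit vectors in $\mathbb R^2$, so that $\langle u_j,u_l\rangle\le1-N^{-2}$ for $j\ne l$.

Say that $x$ *selects* $j$ if $\rho x$ lies in $Q_j$ at distance at least $\sqrt\epsilon\,L$ from its boundary. The margins occupy a fraction $O_d(1/L)$ of each cell, so $x$ selects some index with probability $1-O_d(1/L)$.

Define the model as follows:

- $g(y)=u_j$ on $Q_j$, and $g=0$ outside the cells;
- $f(x)=N^3u_j$ if $x$ selects $j$, and $f=0$ otherwise;
- $b=0$ and $a(x)=-\log\int e^{\langle f(x),g(y)\rangle}\gamma(y)\,dy$.

If $x$ selects nothing, then $s(x,\cdot)=0$. If $x$ selects $j$, then

$$e^{-a(x)}\le e^{N^3}(\delta^d+e^{-N})\le2\delta^de^{N^3}.$$

In this case $y$ leaves $Q_j$ with probability at most $2de^{-L^2/2}$, so

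$$\mathbb E[\langle f(x),g(y)\rangle\mid x]\ge N^3-4dN^3e^{-L^2/2}=N^3-o(1).$$

Thus $\mathbb E[s\mid x]\ge d\log(1/\delta)-1$ whenever $x$ selects an index. It follows that $\mathbb E_ps\ge dL/2-O_d(\log L)$. The loss equals $dL/2-\mathbb E_ps$, which proves the first claim.

For the second claim, use this model on three coordinate pairs. Fit $k-2$ further pairs exactly by linear encoders, and treat the remaining pairs as independent. The resulting $k$-dimensional model has loss $(d-k-1)\iota(\rho)+O(\log L)$, with an absolute implied constant. By Lemma 8, affine encoders have loss at least $(d-k)\iota(\rho)$, which is larger once $L$ exceeds an absolute constant. $\blacksquare$

**Proof of Theorem 6.** By Lemma 7, it suffices to show that

$$\mathbb E_{p_\rho}s\le k\big(e^{2\rho^2/(1-\rho)^2}-1\big)\qquad\text{whenever }\ \mathbb E_{\gamma^2}e^s\le1.$$

We may assume that $h=(g,b):\mathbb R^d\to\mathbb R^{k+1}$ is bounded. Indeed, replace $h$ by its conditional expectations on increasing finite partitions that generate the Borel sets. Jensen's inequality preserves the constraint, and $\mathbb E_{p_\rho}s$ converges.

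For $\rho\le t<1$, let $h_t(w)=\mathbb Eh(w+\sqrt{1-t}\,\xi)$, and let $\Pi_t$ be the projection onto the row space of $\nabla h_t(Y_t)$. Put

$$\alpha_t=\frac{\rho(1-t)}{1-\rho},\qquad\sigma_t^2=1-\frac{\alpha_t^2}t\ge1-\rho,\qquad\lambda_t=\frac\rho{(1-\rho)\sigma_t^2},\qquad D_t=x-\frac{\alpha_t}tY_t.$$

Start from $x\sim\gamma$ and $Y_\rho=\rho x+N(0,(\rho-\rho^2)I)$. Consider two laws for the subsequent path:

$$\mathbb Q:\ dY=-\lambda_tD_t\,dt+dW,\qquad\qquad\mathbb P:\ dY=-\lambda_t(I-\Pi_t)D_t\,dt+dW.$$

Given $x$, both drifts grow at most linearly. So Girsanov's density is a true martingale and defines both laws (Karatzas and Shreve, 1991, Corollary 3.5.16).

Under $\mathbb Q$ the process is Gaussian. Its moment equations give $\operatorname{Cov}Y_t=tI$ and $\mathbb E[xY_t^\top]=\alpha_tI$. Hence $(x,Y_1)\sim\gamma^2$, and $D_t\sim N(0,\sigma_t^2I)$ is independent of $Y_t$.

Under $\mathbb P$, the process $h_t(Y_t)$ is a bounded martingale given $x$, because $\nabla h_t(I-\Pi_t)=0$. So $\mathbb E_{\mathbb P}[h(Y_1)\mid x]=\mathbb E_{p_\rho}[h(y)\mid x]$.

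Let $J(t)$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ up to time $t$. The Gibbs variational inequality gives

$$\mathbb E_{p_\rho}s=\mathbb E_{\mathbb P}\,s(x,Y_1)\le J(1)+\log\mathbb E_{\gamma^2}e^s\le J(1).$$

Girsanov's theorem gives

$$J(t)=\frac12\int_\rho^t\lambda_u^2\,\mathbb E_{\mathbb P}|\Pi_uD_u|^2du<\infty.$$

Under $\mathbb Q$ and given $Y_t$, the variable $|\Pi_tD_t|^2/\sigma_t^2$ is chi-squared with at most $k+1$ degrees of freedom. Applying the variational inequality again,

$$\frac{\mathbb E_{\mathbb P}|\Pi_tD_t|^2}{4\sigma_t^2}\le J(t)+\frac{k+1}2\log2\le J(t)+k.$$

Thus $J'\le2\lambda_t^2\sigma_t^2(J+k)$ almost everywhere. Since $J(\rho)=0$ and $\int_\rho^1\lambda_t^2\sigma_t^2\,dt\le\rho^2/(1-\rho)^2$, Grönwall's inequality completes the proof. $\blacksquare$
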